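# Fewer than $mn$ Evaluations per Step: A Deterministic Finite-Difference Method for Optimization with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m\ge2$ objectives in $n\ge2$ variables. The objectives have $L$-Lipschitz gradients and can be evaluated one at a time, and at least one of them is bounded below. Barbosa, Lopes, Santos, Serra and Silva reach an $\epsilon$-approximate Pareto-critical point with $\mathcal O(mn\epsilon^{-2})$ function evaluations. We give a deterministic method that finds such a point, at which no objective is worse than at the start, with
$$\mathcal O\Big(mn\ln m\ln n+\min\big\{mn,\ n^2\ln n+m(n\ln n)^{1/3}\big\}\,L\Delta\epsilon^{-2}\Big)$$
evaluations. Here $\Delta$ is the largest decrease common to all objectives. The bound is stated for known $L$, and the method also adapts to unknown $L$. Only evaluations are counted: the method uses exact barycenters of truncated Gaussians. We also prove that deterministic methods need $\Omega(n\min\{m,n\}L\Delta\epsilon^{-2})$ evaluations for this task when $C\le L\Delta\epsilon^{-2}\le cn/\ln n$, with $c,C$ absolute constants. In that range, our leading term is optimal up to a factor $\ln n$ whenever $m\le n^{5/3}$.

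## 1 Introduction

For a single function $f:\mathbb R^n\to\mathbb R$ that is bounded below and has a Lipschitz gradient, forward differences produce a point with $\|\nabla f(x)\|\le\epsilon$ after $\mathcal O(n\epsilon^{-2})$ evaluations [13]. In high dimension this order is optimal [20,22]. Thus one gradient approximation per step is unavoidable in the scalar case.

This paper asks whether one Jacobian approximation per step is unavoidable for
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(f_1,\dots,f_m).\tag{1}$$
The question matters when objectives outnumber variables, as when a design is simulated separately under many operating conditions. One *evaluation* means the value of one $f_i$ at one point.

The basic algorithm for (1) is the steepest descent method of Fliege and Svaiter [11]. Barbosa, Lopes, Santos, Serra and Silva [3] combined it with the quadratic regularization of [13]. Their Theorem 1 and Corollary 1 give $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(mn\epsilon^{-2})$ evaluations. Composite problems with Hölder gradients are treated in [1], and other derivative-free schemes are analyzed in [9,16]. Under second-order smoothness, the method of [12] takes fewer iterations, each of which uses $\mathcal O(mn^2)$ evaluations.

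Criticality alone is a weak goal, because a stationary point of any one objective is Pareto-critical. A scalar method applied to an objective that is bounded below finds one, but may harm the others arbitrarily. Descent methods prevent this. For instance, summing the acceptance test of [3] shows that no objective exceeds its starting value by more than a tolerance fixed by the initialization. We therefore seek an *$\epsilon$-solution*, meaning an $\epsilon$-approximate Pareto-critical point $x$ with $F(x)\le F(x_0)$. Under the assumptions of [3], we know of no earlier deterministic bound below $mn\epsilon^{-2}$ for this task.

Under those assumptions, we keep the cost of $\mathcal O(mn)$ evaluations per iteration and divide the leading term of the iteration bound by a factor of order
$$\max\Big\{1,\ \min\Big\{\frac{m}{n\ln n},\ \frac{n^{2/3}}{(\ln n)^{1/3}}\Big\}\Big\}.$$
For $m=n^{5/3}$, the coefficient of $\epsilon^{-2}$ in the evaluation bound falls from $n^{8/3}$ to $n^2\ln n$. A lower bound, valid in high dimension, shows that the order $mn\epsilon^{-2}$ is optimal among deterministic methods for $m\le n$, and that our leading term is nearly optimal for $m\le n^{5/3}$. Unlike the method of [3], ours takes $\epsilon$ as an input, and we claim no bound on its arithmetic cost.

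One Jacobian approximation serves many steps, as a Hessian approximation does in [10]. Each direction is found by the center-of-gravity method [15,18], so it needs only $\mathcal O(n\ln n)$ gradient approximations. The difficulty is to find an objective that supplies a cut without evaluating all $m$ objectives each time. We predict such objectives with Broyden updates [6] and charge each wrong prediction to a decrease of the model error, in the spirit of [14]. Wrong predictions are rare because Gaussian-weighted centers move little. Weighted centers were used to limit movement in [7]. Multiplicative weights [2] protect the objectives that a step fails to decrease. The contribution is the combination of these tools and the resulting count.

Section 2 fixes notation and Section 3 proves the auxiliary estimates. Section 4 contains the method and the main theorem. Section 5 proves the lower bound.

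## 2 Preliminaries and Notations

Throughout, $m,n\ge2$, $\mathcal I:=\{1,\dots,m\}$, $s_+:=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities are componentwise. We use the criticality measure of [3],
$$\omega(x):=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_i(x):i\in\mathcal I\}\big)=\max_{\|v\|\le1}\min_{i\in\mathcal I}\langle-\nabla f_i(x),v\rangle.\tag{2}$$
Thus $x$ is an $\epsilon$-solution if $\omega(x)\le\epsilon$ and $F(x)\le F(x_0)$. The forward-difference gradient $d_hf(x)$ has entries $(f(x+he_j)-f(x))/h$.

Progress from $x_0$ is measured by $\Psi_0(x):=\min_i\{f_i(x_0)-f_i(x)\}$ and, for $\tau>0$, by
$$\Psi_\tau(x):=-\tau\ln\Big(\frac1m\sum_{i}e^{(f_i(x)-f_i(x_0))/\tau}\Big).$$

For a bounded convex set $K\subset\mathbb R^n$, put
$$\gamma(K):=\int_Ke^{-n\|u\|^2/2}\,du,\qquad \operatorname{bar}(K):=\frac1{\gamma(K)}\int_Ku\,e^{-n\|u\|^2/2}\,du,$$
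the latter when $\gamma(K)>0$. We use two published facts.

- **(F1)** [17] A log-concave probability density gives mass at least $1/e$ to every closed half-space that contains its mean.
- **(F2)** [5] If a probability density is proportional to $e^{-n\|u\|^2/2}$ times a log-concave function, then $\langle z,u\rangle$ has variance at most $1/n$ for every unit vector $z$.

## 3 Auxiliary results

Our assumptions are those of [3].

**A1.** Each $\nabla f_i$ is $L$-Lipschitz continuous on $\mathbb R^n$.

**A2.** At least one $f_i$ is bounded below.

We use A2 only through the finiteness of
$$\Delta:=\sup_x\Psi_0(x)\le\min_i\{f_i(x_0)-\inf f_i\}.$$
This is the value at $x_0$ of the merit function studied in [21].

**Lemma 1** *The function $\tau\mapsto\Psi_\tau(x)$ is nondecreasing on $[0,\infty)$, and $\Psi_0\le\Psi_\tau\le\Psi_0+\tau\ln m$.*

*Proof* For $\tau>0$, the number $e^{-\Psi_\tau(x)}$ is the power mean of order $1/\tau$ of the numbers $e^{f_i(x)-f_i(x_0)}$. This mean is nondecreasing in its order. It lies between $m^{-\tau}$ times the maximum and the maximum. □

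The next lemma says that a central cut removes a fixed fraction of the mass, and that the barycenter moves far only if much mass is removed. Part (b) is the standard transportation-entropy argument; see [4].

**Lemma 2** *Let $K$ be bounded and convex, with $\gamma(K)>0$ and $v=\operatorname{bar}(K)$.*

*(a) For every $c\in\mathbb R^n$, $\gamma(\{u\in K:\langle c,u-v\rangle<0\})\le(1-1/e)\gamma(K)$.*

*(b) If $K'\subset K$ is convex, $\gamma(K')>0$ and $v'=\operatorname{bar}(K')$, then*
$$\|v'-v\|^2\le\frac2n\ln\frac{\gamma(K)}{\gamma(K')}.$$

*Proof* Part (a) is trivial for $c=0$ and follows from (F1) otherwise.

For (b), assume $v'\ne v$ and let $z=(v'-v)/\|v'-v\|$. Let $\chi(s)=\ln\mathbb E\,e^{s\langle z,u-v\rangle}$, where $u$ has law $\gamma$ conditioned on $K$. Then $\chi(0)=\chi'(0)=0$. Moreover, $\chi''(s)$ is the variance of $\langle z,u\rangle$ under an exponential tilt of this law, so $\chi''\le1/n$ by (F2). Jensen's inequality on $K'$ gives
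$$s\|v'-v\|\le\ln\frac{\gamma(K)}{\gamma(K')}+\chi(s)\le\ln\frac{\gamma(K)}{\gamma(K')}+\frac{s^2}{2n}.$$
Take $s=n\|v'-v\|$. □

### 3.1 Finite-Difference and Prediction Bounds

Given $\epsilon>0$ and an estimate $\sigma>0$ of $L$, set
$$\kappa:=\frac{\epsilon}{12},\qquad\eta:=\frac\kappa\sigma,\qquad\rho:=\kappa\eta,\qquad h:=\frac{2\eta}{\sqrt n}.\tag{3}$$
At a base point $y$, write $D_i(v):=(f_i(y+\eta v)-f_i(y))/\eta$.

**Lemma 3** *If A1 holds and $\sigma\ge L$, then for all $i$, $y$ and $\|v\|\le1$,*
$$|D_i(v)-\langle\nabla f_i(y),v\rangle|\le\kappa/2,\qquad\|d_hf_i(y)-\nabla f_i(y)\|\le\kappa.$$

*Proof* By A1, $|f_i(y+s)-f_i(y)-\langle\nabla f_i(y),s\rangle|\le L\|s\|^2/2$. The two errors are therefore at most $L\eta/2$ and $\sqrt nLh/2=L\eta$. □

Given a vector $b$ and a pair $(s,\delta)\in\mathbb R^n\times\mathbb R$, define the *excess* $\xi$ and the updated vector $b^+$ by
$$\xi:=\big(|\delta-\langle b,s\rangle|-\kappa\big)_+,\qquad b^+:=b+\operatorname{sign}(\delta-\langle b,s\rangle)\,\frac{\xi s}{\|s\|^2},\tag{4}$$
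with $b^+:=b$ if $\xi=0$. This is Broyden's update with a tolerance $\kappa$. We now bound the total excess when the vector being estimated drifts.

**Lemma 4** *Let $\|b-g_0\|\le\kappa$ and $\|g_t-g_{t-1}\|\le\kappa$ for $1\le t<q$. For $t=0,\dots,q-1$ in turn, apply (4) successively to finitely many pairs that satisfy $|\delta-\langle g_t,s\rangle|\le\kappa$. Suppose that, for each $t$, the sum of $\|s\|^2$ over these pairs is at most $V$. Then the sum of all the excesses is at most $\kappa\sqrt{q^3V}$.*

*Proof* Pairs with $\xi=0$ can be discarded, and the remaining ones have $s\neq0$. The vector $b^+$ is the projection of $b$ onto the slab $\{g:|\delta-\langle g,s\rangle|\le\kappa\}$, which contains $g_t$. Hence
$$\|b^+-g_t\|^2\le\|b-g_t\|^2-\xi^2/\|s\|^2.$$
Let $\alpha_t$ and $\alpha_t'$ be the values of $\|b-g_t\|$ before and after the updates of index $t$. Then $\alpha_t'\le\alpha_t$ and $\alpha_t\le\alpha_{t-1}'+\kappa$. Consequently, $\alpha_t\le(t+1)\kappa$ and $\alpha_t^2-(\alpha_{t-1}')^2\le(2t+1)\kappa^2$. It follows that
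$$\sum\frac{\xi^2}{\|s\|^2}\le\sum_{t=0}^{q-1}\big(\alpha_t^2-(\alpha_t')^2\big)\le\sum_{t=0}^{q-1}(2t+1)\kappa^2=q^2\kappa^2.$$
Since $\sum\|s\|^2\le qV$, the Cauchy–Schwarz inequality completes the proof. □

## 4 Proposed finite-difference method

Let $Q$ be the largest integer $q\ge1$ such that
$$3q^3\ln(9q)\le n^2\qquad\text{and}\qquad qn\ln(9q)\le m,\tag{5}$$
and let $Q:=0$ if there is none. One Jacobian approximation will serve up to $\max\{1,Q\}$ steps.

The inner routine stores, for each objective $i$, a gradient estimate $b_i$ and the last direction $u_i$ tried from the current base point. It predicts $D_i(v)$ by
$$M_i(v):=D_i(u_i)+\langle b_i,v-u_i\rangle.$$
To *probe* $i$ at $v$ means to evaluate $D_i(v)$, update $b_i$ by (4) with $(s,\delta)=(v-u_i,\,D_i(v)-D_i(u_i))$, and set $u_i:=v$. A probe costs one evaluation. Its excess is $(|D_i(v)-M_i(v)|-\kappa)_+$, with $M_i$ taken before the probe. After the probe, $M_i(v)=D_i(v)$. Whenever several indices qualify below, we take the smallest.

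**Algorithm 1** Up to $q$ steps from one Jacobian approximation

The input consists of $x$, $F(x)$, the vectors $a_i=d_hf_i(x)$, the parameters (3), an integer $1\le q\le Q$, and $\tau\ge6q\rho$. If the routine is about to exceed $9mn$ evaluations, it returns the current pair $(y,t)$.

- **Step 0.** Set $y:=x$, $t:=0$ and $b_i:=a_i$. Choose $w_i$ proportional to $e^{(f_i(x)-f_i(x_0))/\tau}$, with $\sum_iw_i=1$. Let
$$K_0:=\{v:\|v\|\le1,\ \langle a_i,v\rangle\le q\kappa\ \ \forall i\in\mathcal I\}.$$
- **Step 1.** If $t=q$, return $(y,t)$. Otherwise set $K:=K_0$ and $u_i:=0$ for all $i$.
- **Step 1.1.** If $\gamma(K)<(9q)^{-n}\gamma(K_0)$, return $(y,t)$. Otherwise set $v:=\operatorname{bar}(K)$.
- **Step 1.2.** While some $i$ has $M_i(v)>-4\kappa$, probe it at $v$. If the probe gives $D_i(v)>-6\kappa$, go to Step 1.4 with this $i$.
- **Step 1.3.** Probe every $i$ at $v$ and set $z_i:=(D_i(v)+3\kappa)_+$. If
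$$\sum_iw_ie^{\eta z_i/\tau}\le\Big(1+\frac{2\rho}\tau\Big)\sum_iw_i,\tag{6}$$
go to Step 2. Otherwise choose $i$ with $z_i>0$.
- **Step 1.4.** Compute $d_hf_i(y)$, set $K:=\{u\in K:\langle d_hf_i(y),u-v\rangle<0\}$, and go to Step 1.1.
- **Step 2.** Set $y:=y+\eta v$, $w_i:=w_ie^{\eta z_i/\tau}$ for all $i$, and $t:=t+1$. Go to Step 1.

**Algorithm 2** Finite-difference multiobjective descent with predicted cuts

- **Step 0.** Choose $x_0$, $\sigma_0>0$ and $\epsilon>0$. Evaluate $F(x_0)$ and set $P_0:=0$, $k:=0$.
- **Step 1.** Define $\eta_k,\rho_k,h_k$ by (3) with $\sigma=\sigma_k$. Compute $a_i:=d_{h_k}f_i(x_k)$ for all $i$, and set
$$\tau_k:=\frac{P_k}{2\ln m},\qquad q_k:=\min\Big\{Q,\Big\lfloor\frac{\tau_k}{6\rho_k}\Big\rfloor\Big\}.$$
- **Step 1.1.** If $q_k\ge1$, let $(x_{k+1},t_k)$ be the output of Algorithm 1 with $x=x_k$, $q=q_k$, $\tau=\tau_k$.
- **Step 1.2.** If $q_k=0$, let $a$ be the point of least norm in $\operatorname{conv}\{a_1,\dots,a_m\}$. If $\|a\|>11\kappa$ and $x^+:=x_k-\eta_ka/\|a\|$ satisfies $f_i(x^+)\le f_i(x_k)-\rho_k$ for all $i$, set $(x_{k+1},t_k):=(x^+,1)$. If either test fails, set $(x_{k+1},t_k):=(x_k,0)$.
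- **Step 2.** Set $P_{k+1}:=P_k+t_k\rho_k$. Call the iteration *complete* if $t_k=\max\{1,q_k\}$. Set $\sigma_{k+1}:=\sigma_k$ if it is complete and $\sigma_{k+1}:=2\sigma_k$ otherwise. Increase $k$ and go to Step 1.

*Remark 1* The set $K_0$ is closed and convex and contains a neighborhood of the origin. So $\gamma(K_0)>0$, and every trial direction lies in $K_0$. The value of $F$ at each base point is known from the test that accepted that point. Hence each gradient approximation costs $n$ evaluations, and each iteration of Algorithm 2 costs at most $10mn$.

The first property of the method holds whether or not $\sigma_k\ge L$.

**Lemma 5** *For all $k$ and $i$, $f_i(x_k)\le f_i(x_0)-P_k/2$. In particular, $F(x_k)\le F(x_0)$ and $P_k\le2\Delta$.*

*Proof* In Algorithm 1, an accepted step changes $f_i$ by $\eta D_i(v)\le-3\rho+\eta z_i$. Let $w_i^0$ be the initial weights. After $t$ accepted steps, (6) gives
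$$e^{(\Psi_\tau(x)-\Psi_\tau(y))/\tau}=\sum_iw_i^0e^{(f_i(y)-f_i(x))/\tau}\le e^{-3t\rho/\tau}\sum_iw_i\le e^{-t\rho/\tau}.$$
Thus $\Psi_{\tau_k}(x_{k+1})\ge\Psi_{\tau_k}(x_k)+t_k\rho_k$ when $q_k\ge1$. The same holds when $q_k=0$, because every objective then decreases by at least $t_k\rho_k$.

The sequence $(\tau_k)$ is nondecreasing, so Lemma 1 and induction give $\Psi_{\tau_k}(x_k)\ge P_k$. By Lemma 1 again, $\Psi_0(x_k)\ge P_k-\tau_k\ln m=P_k/2$. □

The next lemma contains the evaluation count.

**Lemma 6** *Suppose that A1 holds, $\sigma_k\ge L$, and iteration $k$ is not complete. Then $\omega(x_{k+1})\le\epsilon$.*

*Proof* We omit the index $k$ from the parameters.

First let $q=0$, so that $x_{k+1}=x_k$. If $\omega(x_k)>12\kappa$, Lemma 3 gives $\|a\|>11\kappa$. The direction $v=-a/\|a\|$ satisfies $\langle a_i,v\rangle\le-\|a\|$, so $D_i(v)\le-11\kappa+3\kappa/2\le-\kappa$ for all $i$. The iteration would then be complete, a contradiction.

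Now let $q\ge1$. Put $\ell:=\ln(9q)$ and $R:=\sqrt{3q^3\ell}$. By (5), $q\le R\le n$ and $qn\ell\le m$. At a base point $y$ with $t<q$, A1 and Lemma 3 give $\|a_i-\nabla f_i(y)\|\le(t+1)\kappa\le q\kappa$. Therefore
$$\langle\nabla f_i(y),v\rangle\le2q\kappa\qquad\forall v\in K_0,\ \forall i\in\mathcal I.\tag{7}$$

*Total excess of one objective.* Fix $i$ and a base point. The directions at which $i$ is probed there are barycenters of nested subsets of $K_0$, each of mass at least $(9q)^{-n}\gamma(K_0)$. The first increment $v-u_i$ has norm at most $1$. By Lemma 2(b) and telescoping, the squared norms of the later increments sum to at most $2\ell$. By Lemma 3, the hypotheses of Lemma 4 hold with $V=3\ell$ and with $g_t$ the gradient of $f_i$ at the $t$-th base point. Hence, over the whole call of Algorithm 1,
$$\sum_{\text{probes of }i}\xi\le\kappa R\qquad\forall i\in\mathcal I.\tag{8}$$

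*The evaluation limit is never reached.* We divide the evaluations into three groups.

(i) By Lemma 2(a) and Step 1.1, the number of cuts at one base point is at most $1+n\ell/\ln\frac e{e-1}\le3n\ell$. Each cut costs $n$ evaluations, plus one if it is triggered by a probe in Step 1.2. The total is at most $3qn\ell(n+1)\le\frac92mn$.

(ii) Every other probe in Step 1.2 has $M_i(v)>-4\kappa$ and $D_i(v)\le-6\kappa$, so its excess is larger than $\kappa$. By (8), there are at most $mR\le mn$ such probes.

(iii) Step 1.3 costs $m$ evaluations and accepts at most $q$ times. On entering it, $M_i(v)\le-4\kappa$ for all $i$. So $z_i$ is at most the excess of the probe of $i$ made in this step. By (7) and Lemma 3, $z_i\le(2q+\frac72)\kappa\le6q\kappa$, whence $\eta z_i/\tau\le1$. Since $e^s\le1+2s$ on $[0,1]$, a failure of (6) implies
$$\sum_iw_iz_i>\kappa\sum_iw_i\ge\kappa.$$
The weights never decrease, and their final sum is at most $(1+\frac1{3q})^q<2$. Summing the last display over all failures and using (8), we find at most $2R$ failures. The total cost of Step 1.3 is thus at most $m(q+2R)\le3mn$.

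The three groups add up to less than $9mn$. An incomplete call must therefore return from Step 1.1.

*A return from Step 1.1 certifies criticality.* Suppose that $t<q$ and $\omega(y)>12\kappa$. By (2), there is $v^*$ with $\|v^*\|\le1$ and $\langle\nabla f_i(y),v^*\rangle\le-12\kappa$ for all $i$. Since $\|a_i-\nabla f_i(y)\|\le q\kappa$, we have $v^*\in K_0$. Let $\theta:=1/(5q)$ and
$$U:=(1-\theta)v^*+\theta K_0\subset K_0.$$
By (7), every $u\in U$ satisfies
$$\langle\nabla f_i(y),u\rangle\le-12(1-\theta)\kappa+2\theta q\kappa\le-9\kappa\qquad\forall i\in\mathcal I.$$
An objective used in Step 1.4 has $D_i(v)>-6\kappa$, and so $\langle\nabla f_i(y),v\rangle>-\frac{13}2\kappa$. As $\|u-v\|\le2$,
$$\langle d_hf_i(y),u-v\rangle<-9\kappa+\tfrac{13}2\kappa+2\kappa<0\qquad\forall u\in U.$$
No cut at $y$ removes a point of $U$. Therefore
$$\gamma(K)\ge\gamma(U)\ge e^{-n/2}(5q)^{-n}\operatorname{vol}(K_0)\ge(9q)^{-n}\gamma(K_0),$$
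and Step 1.1 does not return at $y$. □

We can now bound the number of iterations.

**Theorem 1** *Suppose that A1 and A2 hold, let $(x_k)$ be generated by Algorithm 2, and put $\sigma_{\max}:=\max\{\sigma_0,2L\}$. Then $F(x_k)\le F(x_0)$ for all $k$. If $\omega(x_k)>\epsilon$ for $k=1,\dots,T$, then*
$$T\le1+\log_2\frac{\sigma_{\max}}{\sigma_0}+48\ln m\,\ln(Q+1)+\frac{288\,\sigma_{\max}\Delta}{\max\{1,Q\}\,\epsilon^2}.\tag{9}$$
*In addition, $T\le\log_2(\sigma_{\max}/\sigma_0)+288\,\sigma_{\max}\Delta\epsilon^{-2}$.*

*Proof* The first assertion is part of Lemma 5. Consider the iterations $k=0,\dots,T-1$. By Lemma 6, each incomplete one has $\sigma_k<L$. Thus $\sigma_k\le\sigma_{\max}$ for $k\le T$, and at most $\log_2(\sigma_{\max}/\sigma_0)$ of these iterations are incomplete.

A complete iteration increases $P_k$ by at least $\max\{1,q_k\}\epsilon^2/(144\sigma_{\max})$, and $P_T\le2\Delta$ by Lemma 5. This proves the last assertion. It also bounds the number of complete iterations with $q_k=Q$ by the last term of (9).

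It remains to count the complete iterations with $q_k<Q$. Put $\Lambda:=12\ln m$ and $N_k:=P_k/\rho_k$. The sequence $(N_k)$ is nondecreasing and starts at $0$. At such an iteration, $q_k=\lfloor N_k/\Lambda\rfloor$, so $N_k+\Lambda<\Lambda(Q+1)$. Since $\max\{1,\lfloor s\rfloor\}\ge(s+1)/3$ for $s\ge0$, we also have
$$N_{k+1}+\Lambda\ge\Big(1+\frac1{3\Lambda}\Big)(N_k+\Lambda).$$
As $\ln(1+\frac1{3\Lambda})\ge\frac1{4\Lambda}$, there are at most $1+4\Lambda\ln(Q+1)$ such iterations. Adding the three counts gives (9). □

**Corollary 1** *Under A1 and A2, Algorithm 2 generates an $\epsilon$-solution after at most*
$$\mathcal O\Big(mn\Big[\ln m\ln n+\ln\frac{\sigma_{\max}}{\sigma_0}\Big]+\min\big\{mn,\ n^2\ln n+m(n\ln n)^{1/3}\big\}\frac{\sigma_{\max}\Delta}{\epsilon^2}\Big)$$
*evaluations, where the implied constant is absolute.*

*Proof* By (5), $Q+1\le n$. The integer $Q+1\le2\max\{1,Q\}$ violates one of the inequalities in (5). Hence
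$$\frac{mn}{\max\{1,Q\}}\le\min\Big\{mn,\ 2m\big(3n\ln(9n)\big)^{1/3}+2n^2\ln(9n)\Big\}.$$
By Remark 1, the first $T+1$ iterations use at most $m+10mn(T+1)$ evaluations. Now apply (9). □

If it is known that $\sigma_0\ge L$, the method can stop at its first incomplete iteration. Lemmas 5 and 6 certify the output, and the count of complete iterations in the proof of Theorem 1 gives the same bound.

## 5 A lower bound for deterministic methods

In this section, a method chooses each query $(i,x)$ as a function of the previous answers and receives $f_i(x)$. It may know $m,n,L,\epsilon$ and a bound $\bar\Delta$ on $\Delta$. Its output is counted as one more query.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $C\le L\bar\Delta\epsilon^{-2}\le cn/\ln n$. For every deterministic method there is $F$ satisfying A1 and $f_m(x_0)-\inf f_m\le\bar\Delta$ such that none of the first*
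$$c\,n\min\{m,n\}\,L\bar\Delta\epsilon^{-2}$$
*query points is an $\epsilon$-solution.*

The instance is a chain of stages, as in [8]. As in [22], the chain variables are separate from a workspace in which a new direction must be found at each stage. That direction is spread over many components, an idea used for finite sums in [19]. The notation below is local to this section.

Take $x_0=0$ and
$$k:=\lfloor n/4\rfloor,\qquad p:=\min\{m-1,k\},\qquad d:=\lceil9\ln n\rceil.$$
Let $N\ge1$ satisfy $Nd\le n/4$. Fix $C^\infty$ functions of one variable as follows.

- $\beta$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and lies strictly between these values on $(1,2)$.
- $W$ is nondecreasing, is constant near $0$, has $W'\ge1$ on $[1,3]$, and vanishes on $[4,\infty)$.
- $V$ is nondecreasing, is constant near $0$, has $V'\ge1$ on $[3,30]$, and vanishes on $[31,\infty)$.

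Put $B:=1+2\|\beta'\|_\infty$, $R_0:=320B+3$ and $\pi(y):=\beta(\|y\|/R_0)\,y$ for $y\in\mathbb R^k$. The Jacobian of $\pi$ has norm at most $B$.

For $t\le N$ and $i\le p$, the hidden data are $u_t\in\mathbb R^d$ with $\|u_t\|=8$, and $b_{t,i}\in\mathbb R^k$ with $\|b_{t,i}\|\le320$. Write $a_t:=p^{-1}\sum_ib_{t,i}$. For $w=(w_1,\dots,w_N)\in(\mathbb R^d)^N$, let $r_t:=\|w_t-u_t\|$ and define
$$E_t:=\sum_{j<t}(1-\beta(r_j))^2,\qquad\varphi_t:=\beta(1+E_t)\,\big(1-\beta(r_t-1)\big),$$
$$S_i(w,y):=\sum_{t=1}^N\varphi_t\,\Big[\beta(\|y-a_t\|)V(r_t)-\langle b_{t,i},\pi(y)\rangle\Big].$$

If $\varphi_t\neq0$, then $r_t>2$, which forces $\varphi_j=0$ for all $j>t$. So at most one $\varphi_t$ is nonzero at any point. Wherever $\varphi_t$ vanishes, so do all its derivatives. Moreover, $\|\nabla E_t\|\le2\|\beta'\|_\infty$ where $E_t\le1$, and $\nabla^2E_t$ is block diagonal with uniformly bounded blocks. Hence $S_i$ and its first two derivatives are bounded by an absolute constant $C_1$. Set
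$$H_i(w,y):=\frac{\|y\|^2}2+\sum_{t=1}^N(\|w_t\|-12)_+^2+(C_1+1)\sum_{t=1}^NW(r_t)+S_i(w,y),$$
and $H:=p^{-1}\sum_iH_i$.

**Lemma 7** *There is an absolute constant $C_2\ge1$ such that the following hold.*

*(a) $\nabla H_i$ is $C_2$-Lipschitz, $H_i\ge-C_2N$, and $\|\nabla H_i-\nabla H\|\le2C_1$.*

*(b) $\|\nabla H(w,y)\|\ge1$ whenever $r_N>1$.*

*Proof* Part (a) follows from the bounds on $S_i$, since the other terms are separable over the blocks and do not depend on $i$.

For (b), let $t$ be the first index with $r_t>1$. Consider differentiation in the block $w_t$ along $(w_t-u_t)/r_t$. The term $(\|w_t\|-12)_+^2$ contributes at least
$$2(\|w_t\|-12)_+\frac{\|w_t\|-8}{\|w_t\|+8}.$$
This is nonnegative, and it is at least $1$ if $r_t\ge30$. If $r_t\le3$, the derivative of $H$ is at least $(C_1+1)-C_1=1$.

Let $r_t>3$ and fix the other blocks of $w$. Locally, $\varphi_t=1$ and all other $\varphi_j$ vanish. If $\|y\|\ge R_0$, then $\|y-a_t\|>2$ and $\|\nabla_yH\|\ge R_0-320B\ge1$.

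If $\|y\|<R_0$, then $\pi$ is the identity near $y$. Since $\beta'\le0$ and $V\le0$, the gradient $\nabla_yH$ equals $y-a_t$ times a factor that is at least $1$. We may therefore assume $\|y-a_t\|<1$. Then $\beta(\|y-a_t\|)=1$, and the derivative in $w_t$ is $V'(r_t)$ plus the nonnegative contributions of $W$ and of $(\|w_t\|-12)_+^2$. It is at least $1$ both for $r_t\le30$ and for $r_t\ge30$. □

*Proof of Theorem 2* Add variables $s\in\mathbb R^p$ and $\zeta\in\mathbb R$, and pad with unused variables up to dimension $n$. With $\bar s:=p^{-1}\sum_is_i$, define
$$f_i:=H_i(w,y)+2C_1\sqrt p\,(s_i-\bar s)-\zeta\quad(i\le p),\qquad f_i:=\zeta+\tfrac12(-\zeta-C_2N)_+^2\quad(i>p).$$
All gradients are $C_2$-Lipschitz, and $f_m(0)-\inf f_m\le2C_2N$. We shall choose $\|a_1\|>2$, which gives $F(0)=0$.

*Points with $F(x)\le0$ and $r_N>1$ are far from critical.* Averaging the first $p$ objectives gives $\zeta\ge H\ge-C_2N$. Let $v:=-\nabla H/\|\nabla H\|$. Move $(w,y)$ with velocity $v$, move $\zeta$ with velocity $-1/2$, and move $s_i$ with velocity
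$$-\frac{\langle\nabla H_i-\nabla H,v\rangle}{2C_1\sqrt p}.$$
The mean $\bar s$ stays fixed. By Lemma 7, the total velocity has norm at most $3/2$, and every objective has derivative at most $-1/2$. By (2),
$$F(x)\le0\ \text{ and }\ r_N>1\quad\Longrightarrow\quad\omega(x)\ge1/3.\tag{10}$$

*Choice of the hidden data.* Divide the queries into $N$ consecutive stages of $M:=\lfloor pk/4\rfloor$ queries each. During stage $t$, answer with the formulas above, omitting the terms of index at least $t$ from $S_i$ and from the sum of the $W(r_j)$. These answers involve only data of index less than $t$. At the end of stage $t$, choose the data of index $t$ as follows.

Let $\Pi_i$ be the orthogonal projector onto the span of the vectors $\pi(y)$ from the stage-$t$ queries to objective $i$. We take $b_{t,i}=(I-\Pi_i)g$ for a vector $g$ to be chosen. Then $a_t=Ag$, where $A:=I-p^{-1}\sum_i\Pi_i$. The matrix $I-A$ is positive semidefinite with trace at most $k/4$. Hence at least $k/2$ eigenvalues of $A$ are at least $1/2$. Let $\Pi$ project onto the corresponding eigenspaces.

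Draw $g$ from $\mathcal N(0,160^2I/k)$. For fixed $y$, the event $\|Ag-y\|\le2$ implies $\|\Pi g-y'\|\le4$ for a fixed $y'$. Its probability is at most
$$e^k\,\mathbb E\,e^{-k\|\Pi g-y'\|^2/16}\le e^k(1+160^2/8)^{-k/4}\le e^{-k}.$$
Also, $\|g\|>320$ has probability at most $1/4$ by Markov's inequality. For $n$ above an absolute constant, $(M+1)e^{-k}+1/4<1$. We can therefore fix $g$ with $\|g\|\le320$ such that $a_t$ is at distance more than $2$ from the origin and from the $y$-part of every stage-$t$ query.

Next draw $u_t$ uniformly from $\{\pm8/\sqrt d\}^d$. If $\|w_t-u_t\|\le4$, then $w_t\ne0$ and $\langle u_t/8,w_t/\|w_t\|\rangle\ge\sqrt3/2$. For fixed $w_t$, Hoeffding's inequality bounds the probability of this event by $e^{-3d/8}<n^{-3}$. There are at most $NM\le n^3$ queries. So we can fix $u_t$ such that $r_t>4$ at every query of stages $1,\dots,t$.

*The answers agree with the final $F$.* At a query of stage $t$, we have $r_j>4$ for all $j\ge t$. Thus $W(r_j)=0$ for $j\ge t$, and $\varphi_j=0$ for $j>t$. If the query is to an objective $i\le p$, the bracket multiplying $\varphi_t$ vanishes too, because $\|y-a_t\|>2$ and $b_{t,i}\perp\pi(y)$. All omitted terms are therefore zero. In particular, the first $NM$ queries of the method on $F$ all have $r_N>4$.

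*Scaling.* Apply the construction to $\hat F(x):=\alpha F(x/\lambda)$, where
$$\lambda:=\frac{4C_2\epsilon}L,\qquad\alpha:=4\epsilon\lambda,\qquad N:=\Big\lfloor\frac{L\bar\Delta}{32C_2^2\epsilon^2}\Big\rfloor.$$
For suitable $c$ and $C$, the hypothesis ensures that $N\ge1$, that $Nd\le n/4$, and that $n$ is large enough. The function $\hat F$ satisfies A1, and the gap of its last objective is at most $2\alpha C_2N\le\bar\Delta$. By (10), each of the first $NM$ queries either violates $\hat F(x)\le\hat F(0)$ or has criticality measure at least $4\epsilon/3$. Finally, $NM=\Omega(n\min\{m,n\}L\bar\Delta\epsilon^{-2})$. □

*Remark 2* Take $\sigma_0=L$ and assume the hypothesis of Theorem 2. For $m\le n$, the last bound of Theorem 1 is optimal up to a constant factor. For $n<m\le n^{5/3}$ and $L\bar\Delta\epsilon^{-2}\ge(m/n)\ln n$, the whole bound of Corollary 1 is $\mathcal O(n^2\ln n\cdot L\bar\Delta\epsilon^{-2})$. It is then optimal up to a factor $\mathcal O(\ln n)$.

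## 6 Conclusion

With many objectives, a deterministic method does not need a finite-difference Jacobian at every step. Under A1 and A2, the coefficient $mn$ of $\epsilon^{-2}$ in the evaluation bound of [3] can be replaced by $\min\{mn,\ n^2\ln n+m(n\ln n)^{1/3}\}$, at the price of a start-up term independent of $\epsilon$. No objective exceeds its initial value at any iterate. In the high-dimensional range of Theorem 2, this coefficient is optimal among deterministic methods, up to a logarithm, for $m\le n^{5/3}$.

We do not know whether the term $mn^{1/3}$ is necessary for larger $m$, or whether the lower bound extends to arbitrarily small $\epsilon$ in a fixed dimension. For practical use, one would also want to replace the barycenter by an efficiently computable center that retains both properties in Lemma 2.
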